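# Tight Storage–Download Bounds for Fully Private Matrix Multiplication With Arbitrary Precomputation and Linear Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fully Private Matrix Multiplication (FPMM), a master obtains the product of two matrices chosen from two distributed libraries, without revealing its choice to colluding servers. Known strategies multiply coded shares, or retrieve the answer from a table of precomputed products. We ask what the best storage of a given size can achieve when each server may keep an *arbitrary function of both libraries*. Our bounds assume linear decoding and bounded download. The two libraries grow proportionally, while the field, the matrix dimensions and the number of servers stay fixed.

Let the libraries contain $n_A$ and $n_B$ symbols, let each server store $s$ symbols, and let any $P$ responses yield the product at download rate $\rho$. Let $\tau$ be the sum of the two collusion thresholds if the libraries are queried separately, and their maximum otherwise. For $\tau\ge4$ we prove

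$$\frac{(\sqrt{n_A}+\sqrt{n_B})^2}{s}+P\rho\le P-\tau+2+o(1).$$

Over suitable extension fields, equality is attained without precomputation by two Maximum-Distance-Separable (MDS) codes whose dimensions are in the ratio $\sqrt{n_A}:\sqrt{n_B}$. For $\tau\ge2$, libraries of equal size and a storage fraction $1/K$ per server, the optimal recovery threshold over all storage is $2K+\tau-1$. For $(N,K)$ MDS storage, which may be nonlinear and may mix the libraries, the optimal rate is $1-(2K+\tau-2)/P$ for every $\tau$.

**Index Terms.** Distributed matrix multiplication, index privacy, MDS-coded storage, precomputation, converse bounds.

## I. Introduction

Large data collections are commonly stored with erasure codes, which are cheaper than replication. Retrieving a file privately from such a system requires little redundancy. Computing privately on the stored files appears to require much more, and it is natural to ask whether this cost belongs to the problem or only to the codes that have been tried.

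We study this question for the FPMM problem of Zhu, Li and Li [1]. A system of $N$ servers holds matrices $\mathbf A^{(1)},\dots,\mathbf A^{(R)}$ and $\mathbf B^{(1)},\dots,\mathbf B^{(V)}$. A master wants $\mathbf A^{(\theta_A)}\mathbf B^{(\theta_B)}$. It must hide $\theta_A$ from any $T_A$ servers and $\theta_B$ from any $T_B$ servers. For example, the libraries may hold data records and trained models, and the master may wish to apply one model to one record.

Two strategies are compared in [1]. The first stores both libraries with an $(N,K)$ Reed–Solomon code. It needs at least $4K+T_A+T_B-3$ responses, so its total storage is roughly four times the data or more. It also downloads more than $K$ symbols per desired symbol. The second strategy precomputes all $RV$ products of coded shares. It needs fewer responses, but its storage is quadratic in the library size.

Many designs lie between these two. A server could store selected products, a compressed table of products, or any other digest of the two libraries. Arguments that vary one library while holding the other fixed do not apply to such storage, since every stored symbol may depend on both.

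The main contribution of this paper is a converse that covers all these designs (Theorem 2). It holds for linear decoding with bounded download, as the libraries grow proportionally and the other parameters stay fixed. It places no restriction on the stored functions or on the computation at the servers. A matching strategy over suitable extension fields is given in Theorem 1.

Consider the query model of [1], libraries of equal size, and servers that each store a fraction $1/K$ of the data size. The two theorems then give the following.

- The optimal recovery threshold is $2K+T_A+T_B-1$. In particular, no storage of any kind brings the total overhead below two.
- If $T_A+T_B\ge4$, the optimal download rate at recovery threshold $P$ tends to $1-(2K+T_A+T_B-2)/P$.
- For smaller $T_A+T_B$, this rate is optimal among all storage with the MDS property.

The central step of the converse is a linearization lemma. Suppose that two groups of servers can compute additive shares of the products. We show that, up to negligible entropy, each group must know certain *linear* functions of the individual matrices, and that these functions account for the products. This turns a question about arbitrary storage into one about subspaces, which we answer with an inequality of Singleton type.

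### A. Related Work

*Private matrix multiplication.* FPMM from replicated storage was studied in [2], [3], and from coded storage in [1]. Without privacy, the threshold $2K-1$ is attained in [4], [5]. The converses in [2], [5] concern inputs that are encoded separately. The recent converses in [6] concern replicated storage and a factor held by the user.

*Private computation on coded data.* Raviv and Karpuk [7] evaluate quadratic polynomials $T$-privately on Lagrange-coded data with $2K+T-1$ servers. Converses are known for retrieval from coded storage [8], [9] and for computation with non-colluding servers [10], in each case for prescribed linear storage codes. A penalty that grows with the degree is proved for linear homomorphic secret sharing in [11].

*Techniques.* Our construction combines known ideas: placing a secret at a point of an extension field [12], using extension fields to reduce download [13], and cross-subspace alignment [14], [15]. In the converse, the telescoping use of Han's inequality [16] comes from priority encoding and multilevel diversity coding [17], [18]. The leading-coordinate argument is standard in the study of slice rank [19]. Lemma 6 is an analogue, for families of subspaces, of the product Singleton bound [20].

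*Notation.* We write $[n]=\{1,\dots,n\}$ and $X_{\mathcal J}=(X_j)_{j\in\mathcal J}$. The finite field $\mathbb F$ has characteristic $p$. Subspaces and linear maps are over $\mathbb F_p$. Entropies, lengths and dimensions are measured in symbols of $\mathbb F$, so that $\dim\mathsf S=\log_{|\mathbb F|}|\mathsf S|$.

## II. Problem Formulation

The libraries consist of $\mathbf A^{(r)}\in\mathbb F^{\lambda\times\omega}$ for $r\in[R]$ and $\mathbf B^{(v)}\in\mathbb F^{\omega\times\gamma}$ for $v\in[V]$. Their sizes are $n_A=R\lambda\omega$ and $n_B=V\omega\gamma$. The pair of libraries is denoted by $W$ and is uniformly distributed. Server $i\in[N]$ stores $\mathcal E_i$, an arbitrary function of $W$ with at most $|\mathbb F|^s$ values.

A strategy has three phases.

- **Sharing:** The master draws $Q=(Q_1,\dots,Q_N)$ from a finite distribution that depends only on $(\theta_A,\theta_B)$. It sends $Q_i$ to server $i$.
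- **Computation:** Server $i$ returns a vector $Y_i$ over $\mathbb F_p$ of fixed length $d_i$. This vector is an arbitrary function of $Q_i$ and $\mathcal E_i$.
- **Reconstruction:** The master decodes from the first $P\le N$ responses.

It must meet two constraints, in which $T_A,T_B\ge1$.

- **Privacy Constraint:** For each $\theta_B$, the joint law of the queries of any $T_A$ servers does not depend on $\theta_A$. The same holds with $A$ and $B$ interchanged.
- **Correctness Constraint (linear decoding):** For each index pair, each possible $Q$ and each set $\mathcal P$ of $P$ servers, some linear map takes $Y_{\mathcal P}$ to $\mathbf A^{(\theta_A)}\mathbf B^{(\theta_B)}$ for every $W$.

Queries are *separate* if $Q_i=(Q_i^A,Q_i^B)$, where the tuples $Q^A$ and $Q^B$ are drawn independently, from $\theta_A$ and $\theta_B$ respectively. This is the formulation of [1]. Unrestricted queries, such as those of the baseline strategy in [1], are called *joint*. We treat both models by setting

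$$\tau=\begin{cases}T_A+T_B&\text{for separate queries,}\\ \max\{T_A,T_B\}&\text{for joint queries.}\end{cases}$$

Performance is measured by the storage $s$, the recovery threshold $P$, and the download cost and rate

$$D=\max_{|\mathcal P|=P}\sum_{i\in\mathcal P}d_i,\qquad \rho=\frac{\lambda\gamma}{D}.$$

*Remark 1.* The FPMM strategies in [1]–[3] decode linearly. Some restriction on the decoder is needed for our bounds. An unrestricted master could privately retrieve both factors from $K+\max\{T_A,T_B\}$ servers [14] and multiply them itself, which is the work that FPMM is meant to delegate.

## III. Computation Strategy for FPMM

Let $K_A,K_B$ be positive integers with

$$L:=P-K_A-K_B-\tau+2\ge1.$$

In this section we assume that $L$ divides $\lambda$ and that $\mathbb F=\mathbb F_{q^\ell}$. Here $q\ge N$, and $\ell\ge\max\{2,L\}$ is a common multiple of $K_A$ and $K_B$.

### A. MDS-Coded Storage

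Choose distinct $\alpha_1,\dots,\alpha_N\in\mathbb F_q$, and choose $\beta$ with $\mathbb F=\mathbb F_q(\beta)$. Let $\mathbb F_A$ and $\mathbb F_B$ be the subfields over which $\mathbb F$ has degree $K_A$ and $K_B$. There are unique matrix polynomials $a^{(r)}$ over $\mathbb F_A$ and $b^{(v)}$ over $\mathbb F_B$, of degrees less than $K_A$ and $K_B$, such that

$$a^{(r)}(\beta)=\mathbf A^{(r)},\qquad b^{(v)}(\beta)=\mathbf B^{(v)}.$$

Server $i$ stores all the evaluations $a^{(r)}(\alpha_i)$ and $b^{(v)}(\alpha_i)$. Their entries lie in the two subfields, so $s=n_A/K_A+n_B/K_B$. Any $K_A$ servers recover the first library, and any $K_B$ recover the second.

### B. General Construction

Split $\mathbf A^{(r)}$ and $a^{(r)}$ into $L$ equal blocks of rows, denoted by $\mathbf A^{(r)}_l$ and $a^{(r)}_l$. Let $\sigma(x)=x^q$. The points $\beta_l=\sigma^l(\beta)$, $l\in[L]$, are distinct and lie outside $\mathbb F_q$.

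Let $h_l^{r,v}$ be obtained by applying $\sigma^l$ to the coefficients of $a_l^{(r)}b^{(v)}$. Then

$$h_l^{r,v}(\alpha_i)=\sigma^l\big(a_l^{(r)}(\alpha_i)\,b^{(v)}(\alpha_i)\big),\qquad h_l^{r,v}(\beta_l)=\sigma^l\big(\mathbf A_l^{(r)}\mathbf B^{(v)}\big).$$

Server $i$ can compute the first of these values from its storage.

For separate queries, the master sends server $i$ the values at $\alpha_i$ of

$$f_l^{r}(x)=\mathbf 1[r=\theta_A]+(x-\beta_l)z_l^r(x),\qquad g_l^{v}(x)=\mathbf 1[v=\theta_B]+(x-\beta_l)\tilde z_l^v(x).$$

The masks $z_l^r$ and $\tilde z_l^v$ are independent uniform polynomials over $\mathbb F$, of degrees less than $T_A$ and $T_B$. Put $u_l^{r,v}=f_l^rg_l^v$.

For joint queries, the master instead sends the values of

$$u_l^{r,v}(x)=\mathbf 1[(r,v)=(\theta_A,\theta_B)]+(x-\beta_l)z_l^{r,v}(x),$$

with independent uniform masks of degree less than $\tau$.

In both models, server $i$ returns $Y(\alpha_i)$, where

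$$Y(x)=\sum_{l=1}^L\frac1{x-\beta_l}\sum_{r,v}u_l^{r,v}(x)\,h_l^{r,v}(x).\tag{1}$$

### C. Privacy and Cost Analysis

**Theorem 1.** *Under the assumptions of this section, for all $R,V$ and in either query model, the strategy above is private and linearly decodable, with*

$$s=\frac{n_A}{K_A}+\frac{n_B}{K_B},\qquad \rho=\frac{P-K_A-K_B-\tau+2}{P}.$$

*Proof.* A uniform polynomial of degree less than $T$ takes independent uniform values at any $T$ points. Since $\alpha_i\ne\beta_l$, privacy follows.

The polynomial $u_l^{r,v}$ has degree at most $\tau$. Its value at $\beta_l$ is one for the desired index pair and zero for all others. Each numerator in (1) therefore has degree at most $P-L$, and

$$Y(x)=\sum_{l=1}^L\frac{\sigma^l\big(\mathbf A_l^{(\theta_A)}\mathbf B^{(\theta_B)}\big)}{x-\beta_l}+(\text{a polynomial of degree less than }P-L).$$

Thus $Y(x)\prod_l(x-\beta_l)$ is a polynomial of degree less than $P$. The master interpolates it from any $P$ responses, reads off the residues of $Y$, and applies $\sigma^{-l}$ to the $l$-th residue. All these operations are linear. Each response has $\lambda\gamma/L$ symbols, so $\rho=L/P$. ∎

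*Remark 2.* The threshold $2K+\tau-1$ does not require an extension field. With the storage of [1], the desired matrix is a coefficient of a product polynomial of degree $2K-2$. The queries above with $L=1$, and without $\sigma$, retrieve its value at any point outside $\{\alpha_i\}$. Using $2K-1$ such points recovers the coefficient whenever $|\mathbb F|\ge N+2K-1$.

## IV. Converse for Arbitrary Storage

Throughout this section, $\mathbb F,\lambda,\omega,\gamma,N,P,T_A,T_B$ are fixed and arbitrary. We consider a sequence of strategies with

$$R\to\infty,\qquad V=\Theta(R),\qquad D=O(1).\tag{2}$$

In probability statements, $(r,v)$ is uniform on $[R]\times[V]$, and $Q$ is a query tuple drawn for this index pair. The triple $(r,v,Q)$ is independent of all other randomness.

Let $\mathsf A=\mathbb F^{\lambda\times\omega}$ and $\mathsf B=\mathbb F^{\omega\times\gamma}$. Let $\mathsf C$ be the space of linear maps $\mathbb F^{\lambda\times\gamma}\to\mathbb F_p$. Choose $e$ so that each of these spaces has at most $p^e$ elements.

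A triple of subspaces $(\mathsf A',\mathsf B',\mathsf C')$ is *null* if $c(ab)=0$ for all $a\in\mathsf A'$, $b\in\mathsf B'$ and $c\in\mathsf C'$. The products $ab$ span $\mathbb F^{\lambda\times\gamma}$, so $(\mathsf A,\mathsf B,\mathsf C')$ is null only if $\mathsf C'=0$.

Fix a decoder for each $(r,v,Q,\mathcal P)$. Composing it with $c\in\mathsf C$ gives

$$c\big(\mathbf A^{(r)}\mathbf B^{(v)}\big)=\sum_{i\in\mathcal P}c_i(Y_i),\tag{3}$$

where $c_i$ is a linear functional that depends linearly on $c$. For $\mathcal J\subseteq\mathcal P$, define

$$\mathsf C(\mathcal J)=\{c\in\mathsf C: c_i=0\text{ for all }i\in\mathcal J\}.$$

This is the part of the product that is decoded without the servers in $\mathcal J$. Its dependence on $(r,v,Q,\mathcal P)$ is suppressed. Note that $\mathsf C(\emptyset)=\mathsf C$ and $\mathsf C(\mathcal P)=0$.

### A. Removing the Colluding Servers

**Lemma 1.** *Let $\mathsf S_1,\dots,\mathsf S_{k+1}$ be independent, identically distributed subspaces of $\mathbb F_p^n$. Each of the events $\mathsf S_{k+1}\not\subseteq\sum_{l\le k}\mathsf S_l$ and $\mathsf S_{k+1}\not\supseteq\bigcap_{l\le k}\mathsf S_l$ has probability at most $n/k$.*

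*Proof.* A subspace that is not contained in the sum of the others strictly enlarges the sum of its predecessors. At most $n$ of the subspaces can do so, and symmetry gives the first bound. Taking annihilators gives the second. ∎

The next lemma replaces any $\tau$ servers by a single table of length $O(R)$. This is small compared with the number $RV$ of products.

**Lemma 2.** *Let $\mathcal P=\mathcal J_1\sqcup\mathcal J_2\sqcup\mathcal J_3\sqcup\mathcal T$ with $|\mathcal T|\le\tau$, and let $\varepsilon>0$. There are fixed subspaces $\mathsf C_{r,v}\subseteq\mathsf C$ and a vector $Y_0(W)$ of length $O_\varepsilon(R)$ with the following properties.*

1. *For all $r,v$ and $c\in\mathsf C_{r,v}$, there are functions $\phi,\psi$ and a linear map $\chi$ such that*
$$c\big(\mathbf A^{(r)}\mathbf B^{(v)}\big)=\phi(\mathcal E_{\mathcal J_1})+\psi(\mathcal E_{\mathcal J_2})+\chi(Y_0)\quad\text{for every }W.\tag{4}$$
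2. *With probability at least $1-\varepsilon$, we have $\mathsf C(\mathcal J_3)\subseteq\mathsf C_{r,v}$.*

*Proof.* We first couple the query tuples of all index pairs so that each server in $\mathcal T$ receives at most $\max\{R,V\}$ distinct queries.

For joint queries, assume by symmetry that $\tau=T_A$. For each $v$, draw $Q_{\mathcal T}$ once. By privacy its law is the same for all $r$, so it can be completed to a correctly distributed tuple for each $r$.

For separate queries, split $\mathcal T$ into $\mathcal T_A$ and $\mathcal T_B$, of sizes at most $T_A$ and $T_B$. Draw $Q^A_{\mathcal T_A}$ once and complete it for each $r$. Independently, draw $Q^B_{\mathcal T_B}$ once and complete it for each $v$. The queries of $\mathcal T_A$ now depend only on $v$, and those of $\mathcal T_B$ only on $r$.

Take $k=\lceil e/\varepsilon\rceil$ independent copies of this coupling. Let $\mathsf C_{r,v}$ be the sum of the $k$ resulting spaces $\mathsf C(\mathcal J_3)$. Let $Y_0$ list the responses of the servers in $\mathcal T$ to all their distinct queries. Its length is at most $kD\max\{R,V\}$.

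Equation (3) gives property 1. By Lemma 1, property 2 holds on average over the $k$ copies, so it holds for some fixed outcome of them. ∎

The coupling also shows that $P>\tau$. Otherwise we could take $\mathcal T=\mathcal P$. The coordinates of all the products, which are linearly independent functions of $W$, would then be linear functions of $D\max\{R,V\}$ symbols. This would give $D\ge\lambda\gamma\min\{R,V\}$, contrary to (2).

### B. Linearizing the Storage

The functions $\phi$ and $\psi$ in (4) are arbitrary. We eliminate them by summing (4) along a random walk on the libraries.

**Lemma 3 (Linearization).** *In the setting of Lemma 2, there is a random variable $Z$, jointly distributed with $W$, with $H(Z)=O_\varepsilon(\log R)$. It determines subspaces $\mathsf A_r\subseteq\mathsf A$ and $\mathsf B_v\subseteq\mathsf B$ such that, for large $R$,*

$$H\big((\mathbf A^{(r)}\bmod\mathsf A_r)_{r}\mid\mathcal E_{\mathcal J_1},Z\big)\le\varepsilon R,\tag{5}$$

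$$H\big((\mathbf B^{(v)}\bmod\mathsf B_v)_{v}\mid\mathcal E_{\mathcal J_2},Z\big)\le\varepsilon R,\tag{6}$$

*and $(\mathsf A_r,\mathsf B_v,\mathsf C_{r,v})$ is null with probability at least $1-\varepsilon$.*

*Proof.* We use integers $m,k',k$. They are chosen in this order below and do not depend on $R$.

*The walk.* Let $W_1$ be uniform. For $u=2,\dots,2m+1$, draw $W_u$ uniformly among the values of $W$ that agree with $W_{u-1}$ on $\mathcal E_{\mathcal J_1}$ if $u$ is even, and on $\mathcal E_{\mathcal J_2}$ if $u$ is odd. Every $W_u$ is uniform. In this proof, $\mathbf A_u^{(r)}$ and $\mathbf B_u^{(v)}$ denote the matrices of $W_u$.

Sum (4) along the walk with alternating signs. All the $\phi$ terms cancel except the last, and all the $\psi$ terms cancel except the first. Hence the variable

$$\Sigma=\Big(W_1,\;W_{2m+1},\;\sum_u(-1)^uY_0(W_u)\Big)$$

determines all the sums

$$\sum_u(-1)^u\,c\big(\mathbf A_u^{(r)}\mathbf B_u^{(v)}\big),\qquad c\in\mathsf C_{r,v}.\tag{7}$$

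Moreover $H(\Sigma)=O_\varepsilon(R)$, with a constant that does not depend on $m$.

*The subspaces.* Draw independent uniform indices $v_1,\dots,v_k\in[V]$, $r_1,\dots,r_{k'}\in[R]$ and $t\in\{2,4,\dots,2m\}$. Let $Z_0$ consist of the indices $v_l$ and $r_l$, together with the matrices $\mathbf B_u^{(v_l)}$ for all $u$ and $l$. Put $Z=(Z_0,t)$ and $W=W_t$. Then $W$ is uniform and $H(Z)=O_\varepsilon(\log R)$.

Define

$$\mathsf K_{r,v}=\Big\{(a_u)\in\mathsf A^{2m+1}:\sum_u(-1)^uc\big(a_u\mathbf B_u^{(v)}\big)=0\text{ for all }c\in\mathsf C_{r,v}\Big\},$$

and let $\mathsf K_r=\bigcap_{l\le k}\mathsf K_{r,v_l}$. Then set

$$\mathsf A_r=\{a_t:(a_u)\in\mathsf K_r,\ a_u=0\text{ for all }u<t\},$$

$$\mathsf B_v=\{b\in\mathsf B:c(ab)=0\text{ for all }l\le k',\ a\in\mathsf A_{r_l},\ c\in\mathsf C_{r_l,v}\}.$$

The spaces $\mathsf K_r$, $\mathsf A_r$ and $\mathsf B_v$ are determined by $Z$.

The spaces $\mathsf A_r$ do not depend on $r_1,\dots,r_{k'}$. Given all the other randomness, $\mathsf B_v$ is therefore an intersection of $k'$ independent, identically distributed subspaces. The triple $(\mathsf A_r,\mathsf B_v,\mathsf C_{r,v})$ is null exactly when the further sample $r$ would leave this intersection unchanged. By Lemma 1, this fails with probability at most $e/k'$. We choose $k'\ge e/\varepsilon$.

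*Proof of (5).* Fix an even $t$, and let $G_t=(\mathbf A_t^{(r)}\bmod\mathsf A_r)_r$. This is a function of $(W_t,Z_0)$.

It is also a function of $(\Sigma,W_{<t},Z_0)$. Indeed, take two outcomes that agree on these three variables. By (7), the difference of their sequences $(\mathbf A_u^{(r)})_u$ lies in $\mathsf K_r$. This difference vanishes for $u<t$, so its $t$-th entry lies in $\mathsf A_r$. Consequently,

$$H(G_t\mid W_{<t},Z_0)\le I(W_t;\Sigma\mid W_{<t},Z_0).$$

By the chain rule, the right sides sum over $t$ to at most $H(\Sigma)$.

Given $\mathcal E_{\mathcal J_1}(W_t)$, the variables $W_t$ and $W_{<t}$ are independent. Conditioning further on $Z_0$ creates at most $H(Z_0)$ of mutual information between them. Hence

$$H(G_t\mid\mathcal E_{\mathcal J_1}(W_t),Z_0)\le H(G_t\mid W_{<t},Z_0)+H(Z_0).$$

Averaging over $t$ bounds the left side of (5) by $H(\Sigma)/m+H(Z_0)$. For large enough $m$, this is at most $\varepsilon R$.

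*Proof of (6).* Call $v$ *good* if $\mathsf K_{r_l}\subseteq\mathsf K_{r_l,v}$ for all $l\le k'$. Apply Lemma 1 with the walk and the indices $r_l$ fixed. A uniform $v$ fails to be good with probability at most

$$\eta=k'(2m+1)e/k.$$

For each $a\in\mathsf A_{r_l}$, choose as a function of $Z$ a sequence $(a_u)\in\mathsf K_{r_l}$ with $a_t=a$ and $a_u=0$ for $u<t$. If $v$ is good, then

$$c\big(a\mathbf B_t^{(v)}\big)=-\sum_{u>t}(-1)^uc\big(a_u\mathbf B_u^{(v)}\big)\qquad\text{for all }c\in\mathsf C_{r_l,v}.$$

The left sides together determine $\mathbf B_t^{(v)}\bmod\mathsf B_v$. The right sides are functions of $(W_{>t},Z)$.

Apply Fano's inequality to each $v$. For $\eta\le1/2$, the joint entropy of these cosets given $(W_{>t},Z)$ is at most $V(h_2(\eta)+\eta\omega\gamma)$, where $h_2$ is the binary entropy function.

Given $\mathcal E_{\mathcal J_2}(W_t)$, the variables $W_t$ and $W_{>t}$ are independent. As before, replacing $W_{>t}$ by $\mathcal E_{\mathcal J_2}(W_t)$ in the conditioning costs at most $H(Z_0)$. Taking $k$ large proves (6). ∎

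We now apply these two lemmas to all partitions at once.

**Lemma 4.** *There is a random variable $Z$ with $H(Z)=o(R)$ that determines subspaces $\mathsf A_r(\mathcal J)$ and $\mathsf B_v(\mathcal J)$ for all $\mathcal J\subseteq[N]$. These subspaces decrease as $\mathcal J$ grows, equal $\mathsf A$ and $\mathsf B$ for $\mathcal J=\emptyset$, and have the following properties.*

1. *Given $(\mathcal E_{\mathcal J},Z)$, the cosets $\mathbf A^{(r)}\bmod\mathsf A_r(\mathcal J)$ and $\mathbf B^{(v)}\bmod\mathsf B_v(\mathcal J)$, over all $r$ and $v$, have joint entropy $o(R)$.*
2. *With probability $1-o(1)$, the triple $(\mathsf A_r(\mathcal J_1),\mathsf B_v(\mathcal J_2),\mathsf C(\mathcal J_3))$ is null for every $\mathcal P$ and all $\mathcal J_1,\mathcal J_2,\mathcal J_3\subseteq\mathcal P$ whose union has at least $P-\tau$ elements.*

*Proof.* Apply Lemmas 2 and 3 to every $\mathcal P$ and every partition of it allowed in Lemma 2. The number of applications is bounded. Draw their variables independently given $W$, and let $Z$ be the collection of them all. Let $\varepsilon$ tend to zero slowly enough that the lemmas apply and $H(Z)=o(R)$.

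Define $\mathsf A_r(\mathcal J)$ as the intersection of the spaces $\mathsf A_r$ from all partitions with $\mathcal J_1\subseteq\mathcal J$. Define $\mathsf B_v(\mathcal J)$ in the same way, using $\mathcal J_2\subseteq\mathcal J$.

Property 1 follows from (5) and (6). For disjoint sets, property 2 follows by a union bound. Overlapping sets can be replaced by disjoint subsets with the same union, which only enlarges the three spaces.

It remains to treat $\mathcal J=\emptyset$. For any subspace $\mathsf S$ of $\mathsf A^R\times\mathsf B^V$ determined by $Z$,

$$H(W\bmod\mathsf S\mid Z)\ge H(W\mid Z)-\mathbb E\dim\mathsf S\ge\mathbb E\operatorname{codim}\mathsf S-H(Z).\tag{8}$$

By property 1 and (8), the spaces $\mathsf A_r(\emptyset)$ and $\mathsf B_v(\emptyset)$ have average codimension $o(1)$. They therefore equal $\mathsf A$ and $\mathsf B$ with probability $1-o(1)$. Redefining them to be $\mathsf A$ and $\mathsf B$ preserves both properties. ∎

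### C. Effective Code Dimension

Fix a ground set $\mathcal N$ of $n\ge P$ servers. Let $\mathsf S(\mathcal J)$, for $\mathcal J\subseteq\mathcal N$, be a decreasing family of subspaces. For nonempty $\mathcal J$, put

$$\widehat{\mathsf S}(\mathcal J)=\sum_{j\in\mathcal J}\mathsf S(\mathcal J\setminus\{j\}).$$

This family is also decreasing, and it equals $\mathsf S(\emptyset)$ on singletons. If $\mathcal J$ knows a vector modulo $\mathsf S(\mathcal J)$, then the vector modulo $\widehat{\mathsf S}(\mathcal J)$ is what it still knows after losing any one member.

The *effective dimension* of the family is

$$\kappa(\mathsf S)=\sum_{k=1}^n\ \mathbb E_{|\mathcal J|=k}\ \frac{\dim\widehat{\mathsf S}(\mathcal J)}{\dim\mathsf S(\emptyset)}.$$

For example, let $\mathsf S(\mathcal J)$ consist of the words of a linear $(n,K)$ MDS code that vanish on $\mathcal J$. Then $\widehat{\mathsf S}(\mathcal J)$ is the whole code for $|\mathcal J|\le K$ and is zero otherwise, so $\kappa(\mathsf S)=K$.

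**Lemma 5.** *The families of Lemma 4 satisfy*

$$s\ge\frac{n_A}{\mathbb E\,\kappa(\mathsf A_r)}+\frac{n_B}{\mathbb E\,\kappa(\mathsf B_v)}-o(R).\tag{9}$$

*If $\mathcal N=\mathcal P$, then also $\kappa(\mathsf C)\ge P\rho$ for every $(r,v,Q)$.*

*Proof.* For a set $\mathcal J$ of size $k\ge2$, let

$$\delta(\mathcal J)=\sum_{j\in\mathcal J}H(\mathcal E_{\mathcal J\setminus\{j\}}\mid Z)-(k-1)H(\mathcal E_{\mathcal J}\mid Z).$$

Han's inequality [16] states that this expression is nonnegative, whatever the conditioning variable. Applying it with $(G,Z)$ in place of $Z$ gives, for any $G$,

$$\begin{aligned}\delta(\mathcal J)&\ge\sum_{j\in\mathcal J}I(G;\mathcal E_{\mathcal J\setminus\{j\}}\mid Z)-(k-1)I(G;\mathcal E_{\mathcal J}\mid Z)\\&\ge H(G\mid Z)-\sum_{j\in\mathcal J}H(G\mid\mathcal E_{\mathcal J\setminus\{j\}},Z).\end{aligned}$$

Let $G$ list the library matrices modulo the spaces $\widehat{\mathsf A}_r(\mathcal J)$ and $\widehat{\mathsf B}_v(\mathcal J)$. The last sum is then $o(R)$ by Lemma 4. Together with (8), this gives

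$$\delta(\mathcal J)\ge\sum_r\mathbb E\operatorname{codim}\widehat{\mathsf A}_r(\mathcal J)+\sum_v\mathbb E\operatorname{codim}\widehat{\mathsf B}_v(\mathcal J)-o(R).\tag{10}$$

Let $H_k$ and $\delta_k$ be the averages of $H(\mathcal E_{\mathcal J}\mid Z)$ and $\delta(\mathcal J)$ over sets of size $k$. Since $\delta_k=kH_{k-1}-(k-1)H_k$, telescoping gives

$$s\ge H_1=\frac{H_n}{n}+\sum_{k=2}^n\frac{\delta_k}{k(k-1)}.\tag{11}$$

Any $P$ servers determine the block matrix $(\mathbf A^{(r)}\mathbf B^{(v)})_{r,v}$. With probability $1-o(1)$ this matrix has rank $\omega$, and it then arises from at most $|\mathbb F|^{\omega^2}$ values of $W$. Hence

$$H_n\ge n_A+n_B-o(R).\tag{12}$$

Let $\pi_k$ be the average of $\dim\widehat{\mathsf A}_r(\mathcal J)/(\lambda\omega)$ over $r$, $Z$ and sets of size $k$. The sequence $\pi_k$ is nonincreasing and starts at one. So $\pi_k=\Pr[X\ge k]$ for some random variable $X\in[n]$ with $\mathbb EX=\mathbb E\,\kappa(\mathsf A_r)$.

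After substituting (10) and (12) into (11), the coefficient of $n_A$ is

$$\frac1n+\sum_{k=2}^n\frac{1-\pi_k}{k(k-1)}=\mathbb E\frac1X\ge\frac1{\mathbb EX}.$$

The coefficient of $n_B$ is bounded in the same way. This proves (9).

For the last claim, repeat the argument with a uniform $c\in\mathsf C$ in place of $W$, with the functionals $c_i$ of (3) in place of $\mathcal E_i$, and without $Z$. The tuple $c_{\mathcal J}$ determines $c\bmod\mathsf C(\mathcal J)$, and $c_{\mathcal P}$ determines $c$, so there are no error terms. Since $H(c_i)\le d_i$, we obtain $D/P\ge\lambda\gamma/\kappa(\mathsf C)$. ∎

The next lemma bounds the effective dimensions from above.

**Lemma 6.** *Suppose that the event in property 2 of Lemma 4 holds.*

1. *If $\mathcal N=[N]$ and $P-\tau+2\le N$, then $\kappa(\mathsf A_r)+\kappa(\mathsf B_v)\le P-\tau+1$.*
2. *If $\mathcal N=\mathcal P$ and $\tau\ge4$, then $\kappa(\mathsf A_r)+\kappa(\mathsf B_v)+\kappa(\mathsf C)\le P-\tau+2$.*

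*Proof.* Put $M=P-\tau+2$, so that $M\ge3$. By trilinearity, for disjoint nonempty sets,

$$(\widehat{\mathsf A}_r(\mathcal J_1),\widehat{\mathsf B}_v(\mathcal J_2),\mathsf C)\ \text{ is null if }\ |\mathcal J_1|+|\mathcal J_2|=M.\tag{13}$$

Here we use that, once one element is removed from each set, the remaining $P-\tau$ servers lie in some $\mathcal P$. Likewise, for disjoint nonempty subsets of $\mathcal P$,

$$(\widehat{\mathsf A}_r(\mathcal J_1),\widehat{\mathsf B}_v(\mathcal J_2),\widehat{\mathsf C}(\mathcal J_3))\ \text{ is null if }\ |\mathcal J_1|+|\mathcal J_2|+|\mathcal J_3|=M+1.\tag{14}$$

*Reduction to set families.* Extend scalars from $\mathbb F_p$ to $\mathbb F$. This preserves inclusions, ratios of dimensions and null triples. The algebra $\mathbb F\otimes_{\mathbb F_p}\mathbb F$ is a product of copies of $\mathbb F$. In suitable coordinates, the form $c(ab)$ therefore becomes

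$$\sum_{g,i,j,k}a_{gij}\,b_{gjk}\,c_{gik},$$

where $g$ indexes the copies. Call the three coordinates in one summand a *triangle*. In a uniform triangle, each of the three coordinates is uniform.

Choose rationally independent real numbers $\xi_{gi},\eta_{gj},\zeta_{gk}$. Give the coordinates $a_{gij}$, $b_{gjk}$ and $c_{gik}$ the weights

$$\xi_{gi}-\eta_{gj},\qquad\eta_{gj}-\zeta_{gk},\qquad\zeta_{gk}-\xi_{gi}.$$

The weights within each space are distinct, and every triangle has total weight zero. The *leader* of a nonzero vector is its nonzero coordinate of largest weight. By Gaussian elimination, the fraction of coordinates that occur as leaders in a subspace equals its relative dimension.

Suppose that the leaders of $a$, $b$ and $c$ form a triangle. Every other triple of coordinates from their supports has negative total weight, so it is not a triangle. Exactly one summand is then nonzero. Thus a null triple of subspaces contains no triangle of leaders.

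Fix a triangle. Let $\mathcal D_A$ consist of the nonempty sets $\mathcal J$ for which its first coordinate is a leader in $\widehat{\mathsf A}_r(\mathcal J)$. Define $\mathcal D_B$, and in part 2 also $\mathcal D_C$, in the same way. These families contain all singletons and are closed under taking nonempty subsets.

Order $\mathcal N$ uniformly at random. Let $x$ be the length of the longest prefix in $\mathcal D_A$. Let $y$ and $z$ be the lengths of the longest suffixes in $\mathcal D_B$ and $\mathcal D_C$. Averaged over the ordering and the triangle, $x$, $y$ and $z$ have means $\kappa(\mathsf A_r)$, $\kappa(\mathsf B_v)$ and $\kappa(\mathsf C)$. It suffices to bound their expectations for each fixed triangle.

*Part 1.* Suppose that $x+y\ge M$. Shorten the prefix and the suffix to nonempty sets of total size $M$. They are disjoint because $M\le N$, which contradicts (13). Hence $x+y\le M-1$.

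*Part 2.* Now $n=P$ and $M\le n-2$. First, $x+z\le M-1$. Otherwise a shortened prefix and suffix of total size $M$, together with any remaining singleton as a member of $\mathcal D_B$, would contradict (14).

Let $z'$ be the length of the longest run in $\mathcal D_C$ that starts at position $x+2$. Consider the map that reverses the part of the ordering after position $x+1$. It leaves $x$ unchanged, so it is an involution on the orderings. Since $z\le n-x-1$, it exchanges $z$ and $z'$. Therefore $\mathbb Ez'=\mathbb Ez$.

Finally, suppose that $x+y+z'\ge M+1$. Since $x\le M-2$, we can shorten the run and the suffix, keeping both nonempty, until the three sizes sum to $M+1$. Together with the skipped position $x+1$, these sets need $M+2\le n$ positions, so they are disjoint. This contradicts (14).

Hence $x+y+z'\le M$ for every ordering, and $\mathbb Ex+\mathbb Ey+\mathbb Ez\le M$. ∎

### D. Storage–Download Bounds

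**Theorem 2.** *Fix $\mathbb F,\lambda,\omega,\gamma,N,P,T_A,T_B$ and either query model. Consider linearly decodable FPMM strategies with arbitrary storage, in which $R\to\infty$, $V=\Theta(R)$ and $D$ is bounded.*

*(a) If $\tau\ge2$ or $N>P$, then*

$$\frac{(\sqrt{n_A}+\sqrt{n_B})^2}{s}\le P-\tau+1+o(1).$$

*(b) If $\tau\ge4$, then*

$$\frac{(\sqrt{n_A}+\sqrt{n_B})^2}{s}+P\rho\le P-\tau+2+o(1).$$

*(c) Suppose that, for a fixed $K\le N$, any $K$ servers determine both libraries and $s=(n_A+n_B)/K+o(R)$. Then, for every $\tau$ and all large $R$,*

$$\rho\le1-\frac{2K+\tau-2}{P}.$$

*Proof.* Effective dimensions lie between $1$ and $N$. So (9) gives $s=\Omega(R)$, and the Cauchy–Schwarz inequality turns (9) into

$$\frac{(\sqrt{n_A}+\sqrt{n_B})^2}{s}\le\mathbb E\,\kappa(\mathsf A_r)+\mathbb E\,\kappa(\mathsf B_v)+o(1).$$

Lemma 6 applies with probability $1-o(1)$. Its first part gives (a). Its second part, together with $\kappa(\mathsf C)\ge P\rho$, gives (b).

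For (c), fix $\mathcal P$ and take $\mathcal N=\mathcal P$. By (12), $P\ge K$. If $K\ge2$, every set $\mathcal J$ of size $K$ satisfies

$$\delta(\mathcal J)\le K(K-1)s-(K-1)\big(n_A+n_B-H(Z)\big)=o(R).$$

By (10), with probability $1-o(1)$ we have $\widehat{\mathsf A}_r(\mathcal J)=\mathsf A$ and $\widehat{\mathsf B}_v(\mathcal J)=\mathsf B$ for all such $\mathcal J$. For $K=1$ this holds by definition. Fix an outcome for which these equalities and property 2 of Lemma 4 hold.

Let $\mathcal I\subseteq\mathcal P$ have size $\min\{P,2K+\tau-2\}$, which is at least $K$. Put $\mathsf C'=\mathsf C(\mathcal P\setminus\mathcal I)$. Given $\mathcal J_2\subseteq\mathcal I$ of size $K-1$, choose $\mathcal J_1\subseteq\mathcal I$ of size $K$ with

$$|\mathcal J_1\cup\mathcal J_2|=\min\{|\mathcal I|,2K-1\}.$$

After any one element is removed from $\mathcal J_1$, the union still has at least $|\mathcal I|-\tau$ elements. Summing over the removed element shows that $(\mathsf A,\mathsf B_v(\mathcal J_2),\mathsf C')$ is null. Now let $\mathcal J_2$ range over the $(K-1)$-subsets of one $K$-subset of $\mathcal I$. Summing again shows that $(\mathsf A,\mathsf B,\mathsf C')$ is null, so $\mathsf C'=0$.

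Thus $c\mapsto c_{\mathcal P\setminus\mathcal I}$ is injective, and

$$\sum_{i\in\mathcal P\setminus\mathcal I}d_i\ge\lambda\gamma.$$

In particular $\mathcal I\ne\mathcal P$, so $|\mathcal I|=2K+\tau-2$. Averaging over $\mathcal I$ proves (c). ∎

If $K_A:K_B=\sqrt{n_A}:\sqrt{n_B}$, the storage in Theorem 1 satisfies $(\sqrt{n_A}+\sqrt{n_B})^2/s=K_A+K_B$. That strategy then meets (b) with equality, and it meets (a) with equality when $L=1$. With $K_A=K_B=K$, it meets (c) for all library sizes. In particular, we have the following.

**Corollary 1.** *In the regime of Theorem 2, let $n_A=n_B$, and let each server store $(n_A+n_B)/K$ arbitrary symbols, for an integer $K$. Assume that $N\ge2K+\tau-1$ and that $\mathbb F$ and $\lambda$ are as in Section III.*

1. *For $\tau\ge2$, the smallest recovery threshold is $2K+\tau-1$.*
2. *For $\tau\ge4$, the largest rate at a recovery threshold $P\ge2K+\tau-1$ tends to $1-(2K+\tau-2)/P$.*

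*Remark 3.* For libraries of equal size, (a) bounds the total storage overhead $Ns/(n_A+n_B)$ below by $2N/(P-\tau+1)-o(1)$, which exceeds two. Private retrieval alone has no such barrier: with many servers and a fixed number of colluders, its overhead can approach one [14].

*Remark 4.* For unequal libraries, a common code dimension can be wasteful. If $n_A=9n_B$, the choices $(K_A,K_B)=(2,2)$ and $(3,1)$ have the same threshold and rate. They store $5n_B$ and $4n_B$ symbols per server, and for $\tau\ge4$ the latter is asymptotically optimal.

## V. Comparisons With Related Works

Table I compares Theorem 1, for $K_A=K_B=K$, with the two strategies in [1].

**Table I.** FPMM strategies with code dimension $K$, where $T=\max\{T_A,T_B\}$.

| Strategy | Queries | Storage per server | Smallest threshold | $D/(\lambda\gamma)$ |
|---|---|---|---|---|
| FPMM strategy [1] | separate | $(n_A+n_B)/K$ | $4K+T_A+T_B-3$ | more than $K$ |
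| Theorem 1 | separate | $(n_A+n_B)/K$ | $2K+T_A+T_B-1$ | $\frac{P}{P-2K-T_A-T_B+2}$ |
| Baseline [1] | joint | $RV\lambda\gamma$ | $3K+T-2$ | $3K+T-2$ |
| Theorem 1 | joint | $(n_A+n_B)/K$ | $2K+T-1$ | $\frac{P}{P-2K-T+2}$ |

Take $K=6$ and $T_A=T_B=2$. The smallest threshold falls from $25$ to $15$. With three row blocks and three column blocks, the strategy of [1] has $P=99$ and downloads $11$ symbols per desired symbol. At the same threshold and storage, Theorem 1 downloads $99/85\approx1.16$. For large libraries of equal size, Corollary 1 shows that no other storage improves either figure under linear decoding.

These gains have a cost in server work. With separate queries, the inner sum in (1) factors, and the matrix products at each server take $\lambda\omega\gamma$ multiplications. The strategy of [1] instead divides this work among the servers. With joint queries, our servers perform up to $\min\{R,V\}$ times as many multiplications.

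For a batch of $K$ quadratic evaluations without stragglers, [7] attains the rate $\min\{N-2K-T+2,K\}/N$. The quantity $2K+T-2$ was therefore already known as the cost of a polynomial construction. Theorem 2(b) shows that, for $T\ge4$ and large libraries of equal size, every linearly decodable FPMM strategy with the same storage size pays this cost.

## VI. Conclusion

We have bounded the storage, recovery threshold and download of linearly decodable FPMM for large libraries, allowing arbitrary precomputation at the servers. Over suitable fields, plain MDS storage meets the bounds at the integer parameters described after Theorem 2. The proof extracts linear structure from arbitrary storage and then bounds the sum of three effective code dimensions.

Several cases remain open. For $\tau\le3$, the rate bound is proved only for MDS storage. We have not determined the exact tradeoff between the integer points, nor the tradeoff when the matrix size tends to infinity before the number of matrices. It also remains to decide whether the bounds extend to nonlinear decoders whose download is too small to contain the two factors.
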